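\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\OAR}{\mathrm{OAR}}

\title{The Price of Matching the Best Black-Box\\ Transfer Procedure at Full Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A language model can suggest which source domains resemble a new target, but it can be wrong, and in a cold start there is little data to spare for checking it. We ask how closely one can match the best of $M$ arbitrary transfer procedures when each is judged on all $n$ target observations. We give a black-box algorithm for the log loss and every other exp-concave loss. It overwrites target observations with synthetic ones and then restores them while reweighting the procedures. Suppose that the synthetic law, fitted on half of the sample, has expected $\chi^2$ divergence at most $r$ from the target, and that the excess risks of the procedures have bounded second moments. Then the expected risk exceeds that of the best procedure by $O(\sqrt{r/n}\,\log M)$, and each procedure is called $O(1+\sqrt{n/r})$ times on average. No stability or learning curve assumption is needed. We also determine the optimal price. For every convex class of densities bounded away from zero and infinity, with minimax Kullback--Leibler risk $r_n$, it is of order $\min\{r_n,\sqrt{r_n/n}\,\log M\}$. In such a class, if $nr_n\gg\log^3n$, any transfer procedure with similarly bounded outputs can keep its risk, up to a factor $1+o(1)$ and a polynomially small term, while its negative transfer is reduced to $o(r_n)$.
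\end{abstract}

\section{Introduction}

A newly deployed system has little data of its own, so it borrows from systems that came before it. Borrowing from the right ones can reduce its error by orders of magnitude. Borrowing from the wrong ones causes negative transfer, an error larger than that of the target data alone.

\citet{chen2026} propose to guide this choice with text. A Large Language Model (LLM) reads a description of the target and answers multiple choice questions about the sources. The answers define a Language-Induced Prior (LIP), which steers a tempered Expectation-Maximization algorithm, LIP-EM. The method applies to any parametric likelihood, but its guarantees are narrower. For Gaussian means, LIP-EM nearly attains the oracle error when the prior is well calibrated and the sources are separated. For an arbitrary prior it is consistent as the target sample grows with the source sizes fixed. Neither result covers a wrong prior in the cold start. That case does occur: in their Hopper study, one of the two LLMs misjudges gravity, and with $512$ target observations its prior does markedly worse than a uniform one.

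In practice the analyst therefore holds several procedures. There is one for each LLM, wording and null model, and there is the procedure that ignores the sources. The goal is to do as well as the best of them. Validation on held-out data answers a different question, because it competes with the procedures trained on fewer observations. The two benchmarks are close when learning curves are smooth. Source selection, however, is a decoding problem, and its risk can fall abruptly once the sample is large enough to identify a source.

We show that the full-sample benchmark can be reached, and we determine the cost of reaching it. The main requirement is a way to simulate observations that resemble those of the target. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{A black-box algorithm.} Overwrite-and-Replay (OAR) needs only to run the procedures and to draw from a sampler. For any exp-concave loss, and procedures whose excess risks have bounded second moments, its regret is $O(\sqrt{r/n}\,\log M)$, where $r$ bounds the $\chi^2$ risk of the sampler (Theorem~\ref{thm:main}). The procedures may be discontinuous, randomized, and defined only for samples of size exactly $n$.
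\item \textbf{The optimal price.} For every convex class of densities bounded away from zero and infinity, the smallest worst-case regret in log loss is of order $\min\{r_n,\sqrt{r_n/n}\,\log M\}$ (Theorem~\ref{thm:price}). The class enters only through its minimax risk $r_n$ and the density bounds. The lower bound holds for all methods, whatever their running time.
\item \textbf{Oracle rates with little negative transfer.} In the same classes, OAR keeps the risk of a transfer procedure with bounded outputs even when that risk is far below $1/n$. At the same time it bounds the negative transfer at finite $n$, for every prior and every set of sources (Theorem~\ref{thm:oracle}).
\item \textbf{Scope.} The results cover nonparametric models and losses that are not likelihoods, two settings that \citet{chen2026} leave open. Without a condition on the sampler, the regret can be of constant order (Proposition~\ref{prop:parity}).
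\end{itemize}

\subsection{Related Work}

Three lines of work bear on our question: safe transfer, aggregation of estimators, and sample amplification.

\paragraph{Safe Transfer.} Shrinkage gives specific estimators of a mean that borrow from sources while controlling the loss against the target-only estimator \citep{george1986,bhagwat2026,wang2026,jing2026}. \citet{chakraborty2026} study the cost of adapting to unknown source biases. We take the transfer procedure as given and do not restrict the problem to mean estimation.

\paragraph{Aggregation of Estimators.} Combining $M$ fixed predictors costs order $(\log M)/n$ \citep{tsybakov2003,juditsky2008}. Sample splitting and cross-validation extend this to learned predictors, with a benchmark trained on part of the data \citep{nemirovski2000,vandervaart2006}. The switch distribution \citep{vanerven2012} controls the risk summed over sample sizes. Results at full sample size use the structure of the estimators. They cover projections \citep{leung2006}, affine estimators \citep{dalalyan2012,bellec2018,peng2026} and Lipschitz estimators \citep{belleczhang2021} in the Gaussian sequence model. \citet{bellec2018} asks whether dependence between the estimators and the data raises the price, and shows that it does not in the affine case. Theorem~\ref{thm:price} answers the corresponding question for arbitrary estimators in bounded convex density models. \citet{luo2024} show that black-box tests have limited power to compare two algorithms at full sample size. OAR does not need to decide which is better.

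\paragraph{Sample Amplification.} \citet{axelrod2020,axelrod2024} show that a dataset can be enlarged almost undetectably by shuffling in synthetic points. Lemma~\ref{lem:overwrite} is the one-point case of their argument. Our weight update is the fixed-share rule of \citet{herbster1998}. The step that we believe to be new is to run that rule along a time-homogeneous overwriting chain, so that one step of amplification bounds the regret of the \emph{last} iterate. Our lower bound uses the random coding thresholds of information theory \citep[see][]{polyanskiy2010}, together with the local entropy method of \citet{lecam1973} and \citet{birge1983}. Local entropy is known to determine the minimax rate of bounded convex classes \citep{shrotriya2022}.

\section{Setting}

\paragraph{Problem Formulation.} The target sample $S=(z_1,\dots,z_n)$, $n\ge2$, is i.i.d.\ from an unknown law $P$ on a standard Borel space $\mathcal Z$. The source data, the description and the answers of the LLM are independent of $S$. We condition on them and assume nothing else about them. A \emph{procedure} is then a measurable, possibly randomized map $A:\mathcal Z^n\to\mathcal F$, where $\mathcal F$ is a convex set of predictors.

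\begin{assumption}[Loss]
\label{ass:loss}
The loss $\ell:\mathcal F\times\mathcal Z\to\mathbb R$ is such that $f\mapsto e^{-\ell(f,z)}$ is concave for every $z$. For some reference predictor $f^\star$, which may depend on $P$, the excess risk $L(f)\triangleq\E_{z\sim P}[\ell(f,z)-\ell(f^\star,z)]$ is well defined in $[0,\infty]$ for all $f\in\mathcal F$.
\end{assumption}

The main example is the log loss $-\log f(z)$ on positive densities. There $f^\star$ is the true density $p$ and $L(f)=\KL(p\,\|\,f)$, the Kullback--Leibler divergence. The conditional log loss also qualifies, as does $(y-f(x))^2/2$ for $y,f(x)\in[0,1]$. Other exp-concave losses qualify after rescaling. We write
\begin{equation*}
R_P(A)\triangleq\E\,L(A(S)),\qquad V_P(A)\triangleq\bigl(\E\,L(A(S))^2\bigr)^{1/2}.
\end{equation*}
Given procedures $A_1,\dots,A_M$, we seek a procedure $A$ with small \emph{regret} $R_P(A)-\min_jR_P(A_j)$. We are also given positive weights $\alpha_1,\dots,\alpha_M$ summing to one, which may themselves come from a LIP.

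\paragraph{Motivation for the Sampler.} An observation can validate a procedure only if the procedure has not seen it. Yet our benchmark concerns the procedure on inputs of size $n$. We reconcile the two by putting a synthetic observation in place of the withheld one. Let $m\triangleq\lfloor n/2\rfloor$.

\begin{assumption}[Sampler]
\label{ass:sampler}
We can draw from a law $Q$ that is a measurable function of $z_1,\dots,z_m$. Almost surely $Q\ll P$, and $\E\,\chi^2(Q\,\|\,P)\le r$ for some $r\in(0,\infty)$, where $\chi^2(Q\,\|\,P)\triangleq\int(dQ/dP-1)^2\,dP$.
\end{assumption}

The natural sampler is a model fitted to the target data alone, so the assumption does not involve the quality of the prior.

\section{Methodology}

\subsection{The Overwriting Step}

One step picks an index uniformly from $\{m+1,\dots,n\}$ and replaces that entry by a fresh draw from $Q$. The first $m$ entries never change, so $Q$ is fitted once. The step is difficult to detect because its position is hidden.

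\begin{lemma}[One overwriting step]
\label{lem:overwrite}
Under Assumption~\ref{ass:sampler}, one step applied to $S\sim P^n$ gives a sample whose law has density $1+\xi$ with respect to $P^n$, where
\begin{equation}
\label{eq:xi}
\xi(S)\triangleq\frac1{n-m}\sum_{i=m+1}^n\Bigl(\frac{dQ}{dP}(z_i)-1\Bigr),\qquad \E\,\xi=0,\qquad\E\,\xi^2\le\frac{2r}{n}.
\end{equation}
The removed entry has law $P$ and is independent of the new sample.
\end{lemma}

\subsection{The Replay Step}

OAR takes a geometric number of overwriting steps and trains every procedure after each one. It then undoes the steps in reverse order. Each restored entry scores the predictors that were trained without it. After every update, a small share of the weight returns to $\alpha$.

\begin{algorithm}[H]
\caption{Overwrite-and-Replay (OAR)}
\label{alg:oar}
\begin{algorithmic}[1]
\REQUIRE Sample $S^0=S$, procedures $A_1,\dots,A_M$, weights $\alpha$, sampler $Q$, rate $\gamma>0$
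\STATE Set $\zeta\gets\gamma/(1+\gamma)$ and $s\gets\gamma/(1+2\gamma)$
\STATE Draw $T\ge1$ with $\Prob(T=t)=\zeta(1-\zeta)^{t-1}$
\FOR{$t=1,\dots,T$}
\STATE Obtain $S^t$ from $S^{t-1}$ by one overwriting step, and let $x_t$ be the removed entry
\STATE Set $f_j^t\gets A_j(S^t)$ for every $j$, with fresh internal randomness
\ENDFOR
\STATE Set $W^T\gets\alpha$
\FOR{$t=T,T-1,\dots,2$}
\STATE $U_j\gets W_j^t\,e^{-\ell(f_j^t,x_t)}\big/\sum_iW_i^t\,e^{-\ell(f_i^t,x_t)}$ for every $j$
\STATE $W^{t-1}\gets(1-s)U+s\alpha$
\ENDFOR
\RETURN $\hat f=\sum_jW_j^1f_j^1$
\end{algorithmic}
\end{algorithm}

Each procedure is called $\E T=1+1/\gamma$ times on average. Some restored entries may be synthetic, and $S^t$ may be far from an i.i.d.\ sample for large $t$. Neither affects the analysis, which compares only $S^0$ with $S^1$.

\section{Theoretical Results}

We first bound the risk of OAR (Sec.~\ref{sec:upper}). We then determine the optimal regret in bounded convex models (Sec.~\ref{sec:price}) and apply the results to negative transfer (Sec.~\ref{sec:oracle}). All proofs are in Appendix~\ref{sec:proofs}.

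\subsection{An oracle inequality at full sample size}
\label{sec:upper}

\begin{theorem}[Regret of OAR]
\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:sampler}, let $\gamma>0$ and $\eta\triangleq\bigl(\E(\xi-\gamma)_+^2\bigr)^{1/2}$. For every $j$ with $V_P(A_j)<\infty$,
\begin{equation}
\label{eq:master}
R_P(\OAR)\le(1+\gamma)R_P(A_j)+(3\gamma+\eta)\log\frac1{\alpha_j}+\eta\,V_P(A_j)+\frac{\eta^2}{2\gamma}.
\end{equation}
In particular, the choice $\gamma=\sqrt{2r/n}$ gives
\begin{equation}
\label{eq:simple}
R_P(\OAR)\le R_P(A_j)+\sqrt{\frac{2r}{n}}\,\Bigl(4\log\frac1{\alpha_j}+2V_P(A_j)+\frac12\Bigr).
\end{equation}
\end{theorem}

The idea is to imagine one more update, with the unused entry $x_1$. The regret of $\hat f$ against $f_j^1$ is at most the expected increase of $\log W_j$ in that update. The usual argument would sum such increases over time and bound only an average regret. Here the horizon is memoryless. Apart from the event $T=1$, the weights before the update are therefore the same random function of $S^1$ as the weights after it are of $S^0$. These two samples have nearly the same law, so the single increase is already small. The share step controls the lower tail of $\log W_j$, which avoids an extra factor $\log n$.

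\subsection{The optimal price in bounded convex models}
\label{sec:price}

Fix a probability measure $\mu$ on $\mathcal Z$ and $b\ge2$. Let $\mathcal Q_b$ be the set of $\mu$-densities with values in $[1/b,b]$.

\begin{assumption}[Bounded convex model]
\label{ass:model}
The loss is the log loss, and the target density $p$ belongs to a known nonempty convex set $\mathcal P\subseteq\mathcal Q_b$.
\end{assumption}

With infima over all density estimators $A$, define the minimax risk and the price of aggregation:
\begin{equation*}
r_n\triangleq\inf_A\sup_{p\in\mathcal P}R_p(A),\qquad
\Price_n(M)\triangleq\sup_{A_1,\dots,A_M}\ \inf_A\ \sup_{p\in\mathcal P}\Bigl[R_p(A)-\min_jR_p(A_j)\Bigr].
\end{equation*}
The outer supremum is over procedures with values in $\mathcal Q_b$. The estimator $A$ may depend on them in any way.

\begin{theorem}[Price of aggregation]
\label{thm:price}
Under Assumption~\ref{ass:model}, there are constants $c,C>0$ depending only on $b$ such that, for all $n,M\ge2$,
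\begin{equation}
\label{eq:price}
c\min\Bigl\{r_n,\sqrt{\frac{r_n}{n}}\log M\Bigr\}\le\Price_n(M)\le C\min\Bigl\{r_n,\sqrt{\frac{r_n}{n}}\log M\Bigr\}.
\end{equation}
If $r_n\ge1/n$, there is a sampler depending only on $\mathcal P$, $b$ and $n$ with which OAR has regret at most $C\sqrt{r_n/n}\,\log M$.
\end{theorem}

Call $d\triangleq\max\{1,nr_n\}$ the effective dimension. When $r_n\ge1/n$, the price is of order $\min\{d,\sqrt d\log M\}/n$. For two procedures it is the geometric mean of the minimax rate and the classical aggregation rate $1/n$. It is negligible relative to $r_n$ exactly when $\log M=o(\sqrt d)$.

For large $d$, the hard procedures in the lower bound are source selectors. They share a random library of exactly known sources, whose size may be exponential in $d$. Procedure $A_j$ is the Bayes rule for a prior that is uniform on the $j$-th block of the library, as if $M$ LLMs had recommended $M$ disjoint shortlists. We show that the Bayes risk rises by order $d/n$ while the logarithm of the shortlist size moves by only $O(\sqrt d)$. At some size, merging $M$ shortlists must therefore cost the amount in \eqref{eq:price}.

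\subsection{Oracle rates with little negative transfer}
\label{sec:oracle}

A successful transfer procedure can have risk far below $1/n$, which the remainder in \eqref{eq:simple} would hide. Unequal weights remove this difficulty.

\begin{theorem}[Keeping the oracle rate]
\label{thm:oracle}
Under Assumption~\ref{ass:model}, let $A$ and $A'$ be procedures with values in $\mathcal Q_b$, and let $t\ge\log n$. Run OAR with the sampler of Lemma~\ref{lem:lecam}, weight $1-e^{-t}$ on $A$, weight $e^{-t}$ on $A'$, and $\gamma=C_1\sqrt{t(d+t)}/n$. For suitable $C_1,C_2$ depending only on $b$, every $p\in\mathcal P$ satisfies
\begin{equation}
\label{eq:oracle}
R_p(\OAR)\le\min\bigl\{(1+\gamma)R_p(A)+C_2\gamma e^{-t},\ \ R_p(A')+C_2\gamma t\bigr\}.
\end{equation}
\end{theorem}

Let $A$ be the transfer procedure and $A'$ the target-only one. Take $t=k\log n$ for a fixed $k\ge1$, and suppose that $d\gg\log^3n$. Since $r_n\le2\log b$, we have $\gamma\to0$, and \eqref{eq:oracle} becomes
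\begin{equation*}
R_p(\OAR)\le\min\bigl\{(1+o(1))R_p(A)+o(n^{-k}),\ \ R_p(A')+o(r_n)\bigr\}.
\end{equation*}
Whatever $A$ achieves under a correct prior, down to $n^{-k}$, is kept with leading constant one. Under a wrong prior, the negative transfer is a vanishing fraction of the target-only minimax risk. There is no condition on the number or separation of the sources, the null model, or the calibration of the prior.

\section{Examples}

\subsection{Gaussian Estimation}

Let $P=\mathcal N(\theta_0,\sigma^2I_d)$ with known $\sigma$ and $n\ge8d$. This is the model in Theorem~4.1 of \citet{chen2026}. Under the log loss, the plug-in density of an estimate $\hat\theta$ has excess risk $\|\hat\theta-\theta_0\|^2/(2\sigma^2)$, so the target-only risk is $d/(2n)$. Let $Q$ be the Gaussian with the same covariance centered at the mean of $z_1,\dots,z_m$. Then
\begin{equation*}
\E\,\chi^2(Q\,\|\,P)=(1-2/m)^{-d/2}-1\le e^{2d/m}-1\le12d/n.
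\end{equation*}
The factor $\sqrt{2r/n}$ in \eqref{eq:simple} is thus at most $5\sqrt d/n$. The procedures may be LIP-EM under any collection of priors, together with the sample mean. The output is a mixture of the fitted Gaussians.

\subsection{Nonparametric Densities}

Let $\mathcal P$ consist of the densities in $\mathcal Q_b$ on $[0,1]^k$ whose $\beta$-H\"older norm is at most a sufficiently large constant. The classical rate is $r_n\asymp n^{-2\beta/(2\beta+k)}$. Theorem~\ref{thm:price} gives
\begin{equation*}
\Price_n(M)\asymp\min\bigl\{n^{-2\beta/(2\beta+k)},\ n^{-(4\beta+k)/(4\beta+2k)}\log M\bigr\}.
\end{equation*}
The effective dimension grows polynomially in $n$, so the conclusion of Sec.~\ref{sec:oracle} applies.

\subsection{Prediction under Concept Shift}

Let $z=(x,y)$ with $y\in\{0,1\}$ and loss $(y-f(x))^2/2$. Suppose that fresh inputs can be drawn from the target input law, as when the sources share it. Suppose also that $h(x)=\E[y\mid x]$ lies in $[1/b,1-1/b]$. Label a fresh input at random using a preliminary fit $\hat h$ with values in $[0,1]$, trained on $z_1,\dots,z_m$. Then
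\begin{equation*}
\chi^2(Q\,\|\,P)=\E_x\frac{(\hat h-h)^2}{h(1-h)}\le2b\,\E_x(\hat h-h)^2,
\end{equation*}
and \eqref{eq:simple} applies to arbitrary $[0,1]$-valued predictors. Even $\hat h\equiv1/2$ gives regret $O(\sqrt{b/n}\,\log M)$. Without label noise, a single synthetic label can be detected, and no such result holds.

\begin{proposition}[Some condition is necessary]
\label{prop:parity}
For every $n\ge2$, there are a class of noiseless binary prediction problems with a known input law and two procedures such that every procedure has regret at least $1/300$, under the loss $(y-f(x))^2/2$, on some problem in the class.
\end{proposition}

\section{Discussion}

An analyst who can simulate the target approximately can use an unreliable prior at a small and known cost. The transfer procedure does not have to be analyzed, and the benchmark keeps all of the target data. In bounded convex density models, the worst-case cost is determined by the minimax rate.

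The results have limits. They hold in expectation and for i.i.d.\ target data, and we report no experiments. The choice of $\gamma$ uses an upper bound on the risk of the sampler. OAR makes polynomially many calls when $r\ge1/n$, but the sampler that we construct for a general class need not be efficient. For procedures with smooth learning curves, ordinary validation may suffice and is cheaper. We do not claim that the dependence on $t$ in Theorem~\ref{thm:oracle} is optimal. The number of calls needed to attain the optimal price remains open.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:overwrite}}

\begin{proof}
Condition on the chosen index $i>m$. The new sample has density $(dQ/dP)(z_i)$ with respect to $P^n$, where $Q$ is computed from its first $m$ entries. It does not involve the old $i$-th entry, which is therefore independent of it and has law $P$. Averaging over $i$ gives the density $1+\xi$ and the independence claim.

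Under $P^n$, and given $z_1,\dots,z_m$, the summands of $\xi$ are i.i.d.\ with mean zero and variance $\chi^2(Q\,\|\,P)$. Since $n-m\ge n/2$, the moment claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For the analysis only, run the replay loop once more with $t=1$. This gives vectors $U$ and $W^0=(1-s)U+s\alpha$. Fix $j$ and put
\begin{equation*}
g\triangleq\log\frac{\alpha_j}{W_j^0},\qquad g'\triangleq\log\frac{\alpha_j}{W_j^1},\qquad\Lambda\triangleq\log\frac1{\alpha_j}.
\end{equation*}
Both $g$ and $g'$ lie in $[-\Lambda,\log(1/s)]$.

\emph{Step 1: one update.} Concavity gives $\sum_iW_i^1e^{-\ell(f_i^1,x_1)}\le e^{-\ell(\hat f,x_1)}$, so
\begin{equation*}
\ell(\hat f,x_1)-\ell(f_j^1,x_1)\le\log U_j-\log W_j^1.
\end{equation*}
Since $s/(1-s)=\zeta$, we have
\begin{equation*}
U_j=\frac{W_j^0-s\alpha_j}{1-s}=W_j^0\bigl(1-\zeta(e^g-1)\bigr).
\end{equation*}
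The inequality $\log(1+y)\le y$ then gives
\begin{equation*}
\ell(\hat f,x_1)-\ell(f_j^1,x_1)\le g'-g-\zeta(e^g-1).
\end{equation*}
The predictors $\hat f$ and $f_j^1$ are functions of $S^1$ and of independent randomness. By Lemma~\ref{lem:overwrite}, $x_1$ has law $P$ and is independent of them. The right-hand side is bounded, so taking expectations gives
\begin{equation}
\label{eq:step1}
\E L(\hat f)\le\E L(f_j^1)+\E\bigl[g'-g-\zeta(e^g-1)\bigr].
\end{equation}

\emph{Step 2: time homogeneity.} For a sample $\mathbf z\in\mathcal Z^n$ and an integer $k\ge0$, consider the following experiment. Take $k$ overwriting steps from $\mathbf z$, then replay all $k$ of them starting from the weights $\alpha$. Let $\Phi_k(\mathbf z)$ be the expectation of $\log(\alpha_j/W_j)$ at the end. Then $\Phi_0=0$. The same transition, procedures and update are used at every step, so
\begin{equation*}
\E[g\mid S^0,T]=\Phi_T(S^0),\qquad\E[g'\mid S^1,T]=\Phi_{T-1}(S^1).
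\end{equation*}
The variable $T$ is independent of $(S^0,S^1)$. Moreover, $T-1$ is zero with probability $\zeta$, and given that it is positive it has the law of $T$. Using $1-\zeta=1/(1+\gamma)$ and Lemma~\ref{lem:overwrite}, with $\xi=\xi(S^0)$,
\begin{equation*}
\E g'=\frac{\E\,\Phi_T(S^1)}{1+\gamma}=\frac{\E[(1+\xi)\Phi_T(S^0)]}{1+\gamma}=\frac{\E[(1+\xi)g]}{1+\gamma}.
\end{equation*}
The last expectation in \eqref{eq:step1} therefore equals
\begin{equation}
\label{eq:step2}
\frac1{1+\gamma}\,\E\bigl[(\xi-\gamma)g-\gamma(e^g-1)\bigr].
\end{equation}

\emph{Step 3: a pointwise bound.} If $g\le0$, then $1-e^g\le|g|\le\Lambda$, and the bracket in \eqref{eq:step2} is at most $(2\gamma+\xi_-)\Lambda$, where $\xi_-=\max(-\xi,0)$. If $g>0$, then $e^g-1\ge g^2/2$, and the bracket is at most
\begin{equation*}
(\xi-\gamma)_+\,g-\frac{\gamma g^2}2\le\frac{(\xi-\gamma)_+^2}{2\gamma}.
\end{equation*}
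Since $\E\xi=0$, we have $\E\xi_-=\E\xi_+\le\gamma+\eta$. Hence \eqref{eq:step2} is at most $(3\gamma+\eta)\Lambda+\eta^2/(2\gamma)$.

\emph{Step 4: the benchmark.} Lemma~\ref{lem:overwrite}, $L\ge0$ and Cauchy--Schwarz give
\begin{equation*}
\E L(f_j^1)=\E\bigl[(1+\xi)L(A_j(S))\bigr]\le(1+\gamma)R_P(A_j)+\eta\,V_P(A_j).
\end{equation*}
Substituting the last two bounds into \eqref{eq:step1} proves \eqref{eq:master}. If $\gamma=\sqrt{2r/n}$, then $\eta\le(\E\xi^2)^{1/2}\le\gamma$. Together with $R_P(A_j)\le V_P(A_j)$, this gives \eqref{eq:simple}.
\end{proof}

\subsection{Setup, Statements, and Proofs for Bounded Convex Models}

Assumption~\ref{ass:model} is in force throughout this subsection. The constants $c,C>0$ depend only on $b$ and may change from line to line.

\subsubsection{Notation for the analysis}

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For $p,q\in\mathcal Q_b$, the standard comparisons between divergences give
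\begin{equation}
\label{eq:equiv}
\frac{\|p-q\|^2}{4b}\le\int(\sqrt p-\sqrt q)^2\,d\mu\le\KL(p\,\|\,q)\le\chi^2(p\,\|\,q)\le b\|p-q\|^2.
\end{equation}
Also $\KL(p\,\|\,q)\le2\log b$.

A \emph{ball} means a closed ball of $(\mathcal P,\|\cdot\|)$, with center in $\mathcal P$. Let $N(u)\in[1,\infty]$ be the supremum of the sizes of sets that lie in a ball of radius $u$ and have pairwise distances greater than $u/2$. By convexity such a set can be shrunk toward the center, so $N$ is nonincreasing. Put $c_0\triangleq1/(768b)$ and
\begin{equation*}
\varepsilon_*\triangleq\inf\bigl\{u\ge n^{-1/2}:\log N(u)\le c_0nu^2\bigr\}.
\end{equation*}
This is finite because $\mathcal P$ is bounded. By monotonicity, $\log N(u)\le c_0nu^2$ for all $u>\varepsilon_*$.

\subsubsection{The sampler}

The next lemma is the classical bound of \citet{lecam1973} and \citet{birge1983}. We prove it in the form that we need.

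\begin{lemma}[Local entropy bound]
\label{lem:lecam}
There is an estimator $q\in\mathcal P$ based on $z_1,\dots,z_m$ such that, for all $p\in\mathcal P$ and $t>0$,
\begin{equation*}
\Prob_p\bigl(\|q-p\|^2>C(\varepsilon_*^2+t/n)\bigr)\le e^{-t}.
\end{equation*}
Consequently $\E\,\chi^2(q\,\|\,p)\le C\varepsilon_*^2$ and $r_n\le C\varepsilon_*^2$.
\end{lemma}

\begin{proof}
Let $\varepsilon=4\varepsilon_*$, and let $\mathcal N\subseteq\mathcal P$ be a maximal set with pairwise distances greater than $\varepsilon$. A ball of radius $u>\varepsilon_*$ is covered by $N(u)$ balls of radius $u/2$. Repeat this until the radius is at most $\varepsilon/2$, at which point each ball contains at most one point of $\mathcal N$. A ball of radius $u$ therefore contains at most $e^{2c_0nu^2}$ points of $\mathcal N$. In particular $\mathcal N$ is finite. Let $q$ maximize the likelihood over $\mathcal N$.

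Choose $p^*\in\mathcal N$ with $\|p-p^*\|\le\varepsilon$. For $f\in\mathcal N$ we have $|\sqrt{f/p^*}-1|\le b|f-p^*|/2$. With \eqref{eq:equiv}, this gives
\begin{align*}
\int p\sqrt{f/p^*}\,d\mu&=\int\sqrt{fp^*}\,d\mu+\int(p-p^*)\bigl(\sqrt{f/p^*}-1\bigr)\,d\mu\\
&\le1-\frac{\|f-p^*\|^2}{8b}+\frac{b\varepsilon}2\|f-p^*\|.
\end{align*}
If $\|f-p^*\|\ge8b^2\varepsilon$, the last expression is at most $1-\|f-p^*\|^2/(16b)$. By Markov's inequality and $m\ge n/3$, the likelihood of $f$ then reaches that of $p^*$ with probability at most $\exp(-n\|f-p^*\|^2/(48b))$.

For $u\ge8b^2\varepsilon$, sum over the shells $2^ku<\|f-p^*\|\le2^{k+1}u$:
\begin{equation*}
\Prob(\|q-p^*\|>u)\le\sum_{k\ge0}\exp\Bigl(4^knu^2\Bigl(8c_0-\frac1{48b}\Bigr)\Bigr)\le2\exp\Bigl(-\frac{nu^2}{96b}\Bigr).
\end{equation*}
The last step uses $nu^2\ge96b$. As $\varepsilon_*^2\ge1/n$, this proves the tail bound. Integrating it and applying \eqref{eq:equiv} gives the other two claims.
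\end{proof}

\subsubsection{A sharp threshold for random source libraries}

\begin{proposition}[Lower bound from local entropy]
\label{prop:lower}
There is $D_0$, depending only on $b$, such that if $n\varepsilon_*^2\ge D_0$, then for all $M\ge2$,
\begin{equation*}
\Price_n(M)\ge c\min\Bigl\{\varepsilon_*^2,\ \frac{\varepsilon_*}{\sqrt n}\log M\Bigr\}.
\end{equation*}
\end{proposition}

\begin{proof}
\emph{Step 1: a packing.} Take $D_0\ge4$. Then $\varepsilon_*/2\ge n^{-1/2}$, so $\log N(\varepsilon_*/2)>c_0n\varepsilon_*^2/4$. Put
\begin{equation*}
\varepsilon^2\triangleq\frac{c_0\varepsilon_*^2}{4(4b+2)},\qquad D\triangleq n\varepsilon^2.
\end{equation*}
By the choice of $D_0$, we may assume that $D$ exceeds any given constant depending on $b$. Since $N(\varepsilon)\ge N(\varepsilon_*/2)>e^{(4b+2)D}$, there is a family $\{p_\theta:\theta\in\Theta\}\subseteq\mathcal P$ with $|\Theta|=\lceil e^{(4b+2)D}\rceil$ that lies within $\varepsilon$ of some $p_\circ\in\mathcal P$ and has pairwise distances greater than $\varepsilon/2$. By \eqref{eq:equiv}, all divergences $\KL(p_\theta\,\|\,p_{\theta'})$ are at most $4b\varepsilon^2$.

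\emph{Step 2: the information density has variance $O(D)$.} Let $h_\theta\triangleq\log(p_\theta/p_\circ)$ and $B\triangleq2\log b$. Then $|h_\theta|\le B$ and $|h_\theta|\le b|p_\theta-p_\circ|$, so $\E\,h_\theta(z)^2\le b^3\varepsilon^2$ under every density in $\mathcal Q_b$. Let $\bar p$ be the average of the product densities $p_\theta^{\otimes n}$ over $\Theta$. Define
\begin{equation*}
\imath_0(\theta,S)\triangleq\log\frac{p_\theta^{\otimes n}(S)}{\bar p(S)}=\sum_ih_\theta(z_i)-F(S),\qquad
F(S)\triangleq\log\frac1{|\Theta|}\sum_{\vartheta\in\Theta}e^{\sum_ih_\vartheta(z_i)}.
\end{equation*}
Fix $\theta$ and let $S\sim p_\theta^{\otimes n}$. The first sum has variance at most $b^3D$.

To bound the variance of $F$, let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Let $w_\vartheta(S)$ be the posterior weights under the uniform prior on $\Theta$. Convexity of the log-sum-exp function gives
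\begin{equation*}
F(S)-F(S^{(i)})\le\sum_\vartheta w_\vartheta(S)\bigl(h_\vartheta(z_i)-h_\vartheta(z_i')\bigr).
\end{equation*}
The Efron--Stein inequality states that $\Var F\le\sum_i\E(F(S)-F(S^{(i)}))_+^2$ \citep[Thm.~3.1]{boucheron2013}. With Jensen's inequality, it yields
\begin{equation*}
\Var F\le2\,\E\max_\vartheta\sum_ih_\vartheta(z_i)^2+2b^3D.
\end{equation*}
Since $e^y\le1+2y$ on $[0,1]$,
\begin{equation*}
\E\max_\vartheta\sum_ih_\vartheta(z_i)^2\le B^2\log\sum_\vartheta\E\,e^{\sum_ih_\vartheta(z_i)^2/B^2}\le B^2\log|\Theta|+2b^3D.
\end{equation*}
Hence $\Var\,\imath_0(\theta,S)\le CD$ for every fixed $\theta$.

\emph{Step 3: a common center.} The mean of $\imath_0(\theta,S)$ is $\KL(p_\theta^{\otimes n}\,\|\,\bar p)$, which lies in $[0,4bD]$ by convexity. By the pigeonhole principle, there are $I\in[0,4bD]$ and $\Theta'\subseteq\Theta$ such that this mean lies in $[I,I+\sqrt D]$ for all $\theta\in\Theta'$, and
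\begin{equation*}
\frac{|\Theta'|}{|\Theta|}\ge\frac1{4b\sqrt D+1}.
\end{equation*}
Let $\bar p'$ be the average of $p_\theta^{\otimes n}$ over $\Theta'$, and let $\imath(\theta,S)\triangleq\log(p_\theta^{\otimes n}(S)/\bar p'(S))$.

Draw $\theta$ uniformly from $\Theta'$ and $S\sim p_\theta^{\otimes n}$. The difference $\imath-\imath_0=\log(\bar p/\bar p')$ is at least $-\log(4b\sqrt D+1)$. By Markov's inequality, it exceeds $y$ with probability at most $e^{-y}$. Set $\delta\triangleq1/(2048b^2)$. Chebyshev's inequality and Step~2 now give a constant $a$, depending only on $b$, such that
\begin{equation}
\label{eq:window}
\Prob\bigl(|\imath(\theta,S)-I|>a\sqrt D\bigr)\le\delta,\qquad e^{-a\sqrt D}\le\delta.
\end{equation}

\emph{Step 4: the threshold.} A library of size $K$ is a list $\theta^1,\dots,\theta^K$ drawn independently and uniformly from $\Theta'$. The target is a uniformly chosen entry. Let $\rho(K)$ be the Bayes risk of estimating its density from $S$ when the library is known, averaged over the library. The Bayes rule is the posterior mean density, which lies in $\mathcal P$.

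We first claim that
\begin{equation}
\label{eq:low}
\rho(K)\le\frac{\varepsilon^2}{256b}\qquad\text{if }K=1\text{ or }\log K\le I-2a\sqrt D.
\end{equation}
The case $K=1$ is clear. Otherwise, output an entry with $\imath(\theta^k,S)\ge I-a\sqrt D$, or any entry if there is none. The true entry fails this test with probability at most $\delta$. Every other entry is independent of $S$ and so satisfies $\E\,e^{\imath(\theta^k,S)}=1$. One of them passes with probability at most $Ke^{-I+a\sqrt D}\le\delta$. The risk is thus at most $2\delta\cdot4b\varepsilon^2$, which is \eqref{eq:low}.

We next claim that
\begin{equation}
\label{eq:high}
\rho(K)\ge\frac{\varepsilon^2}{128b}\qquad\text{if }I+2a\sqrt D\le\log K\le(4b+1)D.
\end{equation}
Let $\hat\theta\in\Theta'$ index a packing density nearest to the Bayes rule. The true value appears more than once in the library with probability at most $K/|\Theta'|\le(4b\sqrt D+1)e^{-D}\le\delta$. Its information density exceeds $I+a\sqrt D$ with probability at most $\delta$.

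Write $\E_0$ for expectation when $S\sim\bar p'$ is independent of the library. The probability that $\hat\theta$ is correct and neither of these two events occurs equals
\begin{equation*}
\E_0\,\frac1K\sum_{k=1}^Ke^{\imath(\theta^k,S)}\,\mathbf 1\bigl\{\hat\theta=\theta^k,\ \theta^k\text{ appears once},\ \imath(\theta^k,S)\le I+a\sqrt D\bigr\}.
\end{equation*}
At most one indicator is nonzero, so this is at most $e^{I+a\sqrt D}/K\le\delta$. Hence $\hat\theta$ is wrong with probability at least $1-3\delta\ge1/2$. On that event the Bayes rule is at distance at least $\varepsilon/4$ from the target density. By \eqref{eq:equiv}, this proves \eqref{eq:high}.

\emph{Step 5: merging shortlists.} Split a library of size $MK$ into $M$ blocks of size $K$. Let $A_j$ be the Bayes rule for the uniform prior on block $j$. For any estimator $A$, the worst-case regret is at least the average over entries $k$ of
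\begin{equation*}
R_{p_{\theta^k}}(A)-R_{p_{\theta^k}}(A_{j(k)}),
\end{equation*}
where $j(k)$ is the block containing $k$. This average is at least the Bayes risk of the whole library minus the average Bayes risk of the blocks. Averaging over libraries gives
\begin{equation}
\label{eq:increment}
\Price_n(M)\ge\rho(MK)-\rho(K)\qquad\text{for every }K\ge1.
\end{equation}

Suppose that $\log M\le\sqrt D$. Put
\begin{equation*}
K_0\triangleq\max\bigl\{1,\lfloor e^{I-2a\sqrt D}\rfloor\bigr\},\qquad
J\triangleq\Bigl\lceil\frac{4a\sqrt D+1}{\log M}\Bigr\rceil\le\frac{(4a+2)\sqrt D}{\log M}.
\end{equation*}
Then \eqref{eq:low} applies to $K_0$. Since $I-2a\sqrt D-1\le\log K_0\le4bD$, we have, for large $D$,
\begin{equation*}
I+2a\sqrt D\le\log(K_0M^J)\le4bD+(4a+2)\sqrt D\le(4b+1)D.
\end{equation*}
So \eqref{eq:high} applies to $K_0M^J$. Summing \eqref{eq:increment} over $K=K_0,K_0M,\dots,K_0M^{J-1}$ gives
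\begin{equation*}
\Price_n(M)\ge\frac{\rho(K_0M^J)-\rho(K_0)}{J}\ge\frac{\varepsilon^2}{256b}\cdot\frac{\log M}{(4a+2)\sqrt D}.
\end{equation*}
The price is nondecreasing in $M$. If $\log M>\sqrt D$, applying this bound with $\lfloor e^{\sqrt D}\rfloor$ procedures therefore gives $\Price_n(M)\ge c\varepsilon^2$. As $\varepsilon$ is a constant multiple of $\varepsilon_*$, the proposition follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
Risks are nonnegative, so ignoring the procedures gives $\Price_n(M)\le r_n$. If $n\varepsilon_*^2\ge D_0$, Proposition~\ref{prop:lower} with large $M$ then gives $r_n\ge c\varepsilon_*^2$. Together with Lemma~\ref{lem:lecam}, this shows that in all cases
\begin{equation}
\label{eq:compare}
c\,r_n\le\varepsilon_*^2\le C(r_n+1/n).
\end{equation}

\emph{Upper bound.} If $r_n<1/n$, then $r_n\le\sqrt{r_n/n}$, and the bound $\Price_n(M)\le r_n$ suffices. Otherwise, by \eqref{eq:compare}, the sampler of Lemma~\ref{lem:lecam} satisfies Assumption~\ref{ass:sampler} with $r=Cr_n$ for every $p\in\mathcal P$. Apply \eqref{eq:simple} with $\alpha_j=1/M$ and $V_p(A_j)\le2\log b$.

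\emph{Lower bound.} If $n\varepsilon_*^2\ge D_0$, combine Proposition~\ref{prop:lower} with \eqref{eq:compare}. Otherwise $r_n\le C/n$. Let $\Delta$ be the diameter of $\mathcal P$. A constant estimator shows that $r_n\le b\Delta^2$, so we may assume $\Delta>0$.

By convexity, there are $p_1,p_2\in\mathcal P$ at distance $u=\min\{\Delta/2,n^{-1/2}\}$. Let $A_1\equiv p_1$ and $A_2\equiv p_2$. The divergence between the two product laws is at most $b$. Every test between them therefore errs with probability at least $e^{-b}/4$ under one of them \citep[Thm.~2.2]{tsybakov2009}. Use the test that picks the density nearer to the estimate in the distance $H(p,q)=\|\sqrt p-\sqrt q\|$. We have $\KL\ge H^2$ for all densities, and $H(p_1,p_2)^2\ge u^2/(4b)$. Hence
\begin{equation*}
\Price_n(M)\ge\Price_n(2)\ge\frac{e^{-b}}4\cdot\frac{u^2}{16b}\ge c\,r_n.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:oracle}}

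\begin{proof}
By Lemma~\ref{lem:lecam}, \eqref{eq:equiv} and \eqref{eq:compare}, the sampler satisfies $\chi^2(q\,\|\,p)\le v\triangleq C(d+t)/n$ with probability at least $1-e^{-4t}$. Condition on $z_1,\dots,z_m$ in this event. The summands in \eqref{eq:xi} are then independent and centered, with variance at most $v$ and absolute value at most $b^2$. Bernstein's inequality shows that, with conditional probability at least $1-e^{-4t}$,
\begin{equation*}
\xi\le\sqrt{\frac{8vt}{n-m}}+\frac{8b^2t}{3(n-m)}\le\gamma,
\end{equation*}
provided that $C_1$ is large enough. Since $\xi\le b^2$ always, and $e^{-t}\le1/n$, a further increase of $C_1$ gives
\begin{equation*}
\eta\le b^2\sqrt{2e^{-4t}}\le\frac{\sqrt2\,b^2}{n}\,e^{-t}\le\gamma e^{-t}.
\end{equation*}
Now apply \eqref{eq:master}, using that all excess risks are at most $2\log b$. For $A$, we have $\log(1/(1-e^{-t}))\le2e^{-t}$ because $e^{-t}\le1/2$. Every term after $(1+\gamma)R_p(A)$ is then at most $C\gamma e^{-t}$. For $A'$, the logarithmic factor equals $t\ge\log2$, and the total excess over $R_p(A')$ is at most $C\gamma t$.
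\end{proof}

\subsection{Proof of Proposition~\ref{prop:parity}}

\begin{proof}
Let $x=(u_1,u_2)$ be uniform on $\mathbb F_2^n\times\mathbb F_2^n$. The problem indexed by $j\in\{1,2\}$ and $\theta\in\mathbb F_2^n$ has label $y=\langle\theta,u_j\rangle$. Draw $j$ and $\theta$ uniformly. Let $A_j$ output the posterior mean $f_j(x)$ of the label given $S$ and $j$. By orthogonality, a procedure with output $f$ has worst-case regret at least $\frac12\E(f(x)-f_j(x))^2$.

A uniform $n\times n$ matrix over $\mathbb F_2$ is invertible with probability $\prod_{i=1}^n(1-2^{-i})>0.28$. When both design matrices are invertible, the label vector is uniform under either value of $j$, so the posterior of $j$ is uniform. The label vector is then nonzero with probability at least $3/4$. In that case $f_1$ and $f_2$ are nonzero parities of independent inputs, and they disagree on half of all $x$. At each such $x$, the posterior mean of $\frac12(f(x)-f_j(x))^2$ is at least $1/8$. The regret is therefore at least $0.28^2\cdot\frac34\cdot\frac12\cdot\frac18>\frac1{300}$.
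\end{proof}

\end{document}
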